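# Jamming of the affine scaling interior Levenberg–Marquardt method for bound-constrained equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine scaling interior Levenberg–Marquardt method uses the Coleman–Li scaling and stays inside a box by shortening its step. We ask when it jams, that is, converges to a nonstationary point. For consistent linear systems $Ax=b$ on a bounded box there is an exact dichotomy. If every irreducible block of $A^{\rm T}A$ has order at most two or rank at most one, the full step is always strictly feasible and the residual tends to zero. For every other matrix the method jams on a nonempty open set of solutions and starting points, whatever step sizes are used. Within a family of scalings containing that of Coleman and Li, we determine those for which all admissible runs on nondegenerate problems have a stationary accumulation point. Finally, consider a zero at which a fixed proportion of the bounds is active and the Jacobian is Gaussian with $m/n$ bounded and bounded away from one from above. With probability tending to one as $n\to\infty$, the method jams from all sufficiently close starting points along a random feasible direction, and removes only a vanishing fraction of the residual.

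*MSC:* 65H10; 65K05; 90C30; 90C51

*Keywords:* Levenberg–Marquardt method; Affine scaling; Interior point; Jamming; Random matrices

## 1. Introduction

This paper concerns the system

$$H(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1.1}$$

where $H$ takes values in $\mathbb R^m$ and the bounds $l<u$ are finite. The associated merit function is $h=\frac12\|H\|^2$.

Kanzow, Yamashita and Fukushima [10] obtained quadratic convergence for (1.1) under an error bound by keeping the constraints in the Levenberg–Marquardt subproblem. Zhu [15] replaced this quadratic program by one linear system, scaled as in Coleman and Li [6], followed by backtracking into the interior. His global theorems assert convergence to stationarity under a nondegeneracy condition. His local theorems concern nondegenerate zeros, which are necessarily interior points. Unlike the trust-region methods of [2,13], the method never compares its step with a Cauchy step. It is therefore natural to ask for which systems, and for which scalings, the damping term alone keeps the iterates from being stopped by the boundary.

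Coleman and Li [5] already distinguished the components of a direction that move with the negative gradient from those that move against it, and handled the latter by reflection. Heinkenschloss, Ulbrich and Ulbrich [9] showed that the Coleman–Li iteration can lose its fast rate at degenerate solutions. The closest failure result is the example of Wächter and Biegler [14]; see also [4]. It relies on linearized equations that are incompatible with the bounds, which cannot happen for a consistent linear system. Mascarenhas [11] showed that Dikin's method fails on a particular linear program with a particular long step. These works exhibit individual bad problems. We know of no earlier classification of the bad problems for the present method, and no proof that its failure is typical.

We obtain three main results.

- Theorem 3.2 determines all matrices for which the method solves every consistent linear system. If $m\ge2$ and $n\ge3$, they form a set of measure zero.
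- Theorem 3.5 treats scalings given by a function of the Coleman–Li distance. All admissible runs on nondegenerate problems have a stationary accumulation point exactly when the weights vanish at least linearly at *both* bounds. The Coleman–Li weights do not, and Proposition 3.3 is a counterexample to Theorems 3.3 and 3.4 of [15].
- Theorem 4.3 treats well-conditioned Gaussian Jacobians at zeros with proportionally many active bounds. In high dimension, most nearby starting points lead to jamming.

Section 2 states the algorithm. Section 3 contains the global results and a simple repair. Section 4 treats the local behavior at boundary zeros.

*Notations*: Superscripts count iterations and subscripts denote components or subvectors. The norm $\|\cdot\|$ is Euclidean, $e_i$ is a coordinate vector, and $P_E$ is the orthogonal projection onto a subspace $E$. We regard $\mathbb R^J$ as a coordinate subspace of $\mathbb R^n$. The positive constants $c,C$ may change from line to line.

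## 2. Algorithm

Let $g=\nabla h$. The Coleman–Li weights are

$$w_i(x)=\begin{cases}x_i-l_i&\text{if }g_i(x)\ge0,\\ u_i-x_i&\text{if }g_i(x)<0,\end{cases}\qquad W=\operatorname{diag}(w).\tag{2.1}$$

Thus $W=D^{-2}$ in the notation of [15]. The function $\pi(x)=\|W^{1/2}g\|$ is continuous on $\Omega$. It vanishes exactly at the stationary points of $h$ over $\Omega$.

For $x\in\operatorname{int}\Omega$ with $g\ne0$, take $V\in\partial H(x)$ and put $B=V^{\rm T}V$. The direction $d=d(x)$ of [15] solves

$$(B+\Lambda)d=-g,\qquad \Lambda=\nu W^{-1},\qquad \nu=\eta\|g\|.\tag{2.2}$$

We write $\Lambda_i$ for the diagonal entries of $\Lambda$.

**Algorithm**

**Initialization step.** Choose $\beta\in(0,\frac12)$, $\omega,\theta\in(0,1)$, $\eta\ge1$, an integer $M\ge0$ and $x^0\in\operatorname{int}\Omega$.

**Main step**

1. Stop if $g^k=0$. Otherwise compute $d^k$ from (2.2).
2. Let $\Gamma_k=\max\{t\mid x^k+td^k\in\Omega\}$. Choose any $\bar t_k<\Gamma_k$ with $\theta\min\{1,\Gamma_k\}\le\bar t_k\le1$.
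3. Let $t_k$ be the first of $\bar t_k,\omega\bar t_k,\omega^2\bar t_k,\dots$ such that
$$h(x^k+t_kd^k)\le R_k+\beta t_k(g^k)^{\rm T}d^k,\qquad R_k=\max_{0\le j\le\min\{k,M\}}h(x^{k-j}).\tag{2.3}$$
4. Set $x^{k+1}=x^k+t_kd^k$ and repeat.

**Definition 2.1.** A *run* is a sequence generated by the algorithm. An *interior sequence* is any sequence $x^{k+1}=x^k+t_kd(x^k)$ in $\operatorname{int}\Omega$ with arbitrary $t_k\ge0$. A sequence *jams* if it converges to a point where $\pi>0$.

**Remark 1.** In [15] the trial steps are powers of $\omega$, and a step that lands exactly on the boundary is shortened after the test (2.3) instead of before it. For affine $H$ this order is immaterial, by (3.1) below. Results about all interior sequences apply to the rule of [15] for every $H$.

**Remark 2.** Let $W$ be any positive diagonal matrix with $\|W\|\le\bar w$. Writing (2.2) as $(W^{1/2}BW^{1/2}+\nu I)W^{-1/2}d=-W^{1/2}g$ gives

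$$\|d\|\le\frac{\bar w}{\eta},\qquad -g^{\rm T}d\ge\frac{\nu\|d\|^2}{\bar w},\qquad -g^{\rm T}d\ge\frac{\|W^{1/2}g\|^2}{\bar w\|B\|+\nu}.\tag{2.4}$$

Componentwise,

$$d_i=-\frac{w_i}{\nu}(g+Bd)_i.\tag{2.5}$$

## 3. Convergence analysis

We assume (A1) throughout. Assumption (A2), the nondegeneracy condition of [15], is used only where stated.

**Assumption (A1).** Near $\Omega$, the map $H$ is locally Lipschitz and $h$ is continuously differentiable. In particular, $g$ and $B$ are bounded on $\Omega$.

**Assumption (A2).** For all $x\in\Omega$ and all $i$, the equality $g_i(x)=0$ implies $l_i<x_i<u_i$.

**Lemma 3.1.** *Let $x^0\in\operatorname{int}\Omega$, $s=x^0_i-l_i$ and $K>0$. Suppose that $d(x)$ is defined and $\|d(x)\|\le-Kd_i(x)$ at every interior point with $\|x-x^0\|\le Ks$. Then every interior sequence from $x^0$ has length at most $Ks$.*

*In particular, suppose that $d$ extends continuously to $\bar x\in\Omega$, with $\bar x_i=l_i$, $d_i(\bar x)<0$ and $\pi(\bar x)>0$. Then every interior sequence starting sufficiently near $\bar x$ jams. The analogous statements hold at upper bounds.*

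**Proof.** If $x^0,\dots,x^k$ lie in the ball, then

$$\sum_{j=0}^k\|x^{j+1}-x^j\|\le K(x^0_i-x^{k+1}_i)<Ks.$$

Hence $x^{k+1}$ lies in the ball, and induction proves the first assertion. For the second, one constant $K$ works on a neighborhood of $\bar x$ on which $\pi>0$, and $s\to0$ as $x^0\to\bar x$. □

For example, consider

$$x_1+x_2=a,\qquad x_2+x_3=1,\qquad x\in[0,1]^3,\qquad a=\frac1{4\eta}.$$

This system has interior solutions. At the origin, $g=-(a,1+a,1)^{\rm T}$, $W=I$ and $\nu<2\eta$, so

$$d_1=\frac{(2+\nu)a-1}{(2+\nu)^2-1}<0.$$

Every interior sequence starting near the origin therefore jams.

We now classify the matrices for which this can happen. For $B=A^{\rm T}A$, call $i\ne j$ *adjacent* if $B_{ij}\ne0$. The *blocks* of $B$ are its principal submatrices on the connected components of this graph.

**Theorem 3.2.** *Fix $A$, $\Omega$ and $\eta\ge1$, and let $H(x)=Ax-b$.*

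(a) *Suppose that every block has rank at most one, or that $b\in A\Omega$ and every block has rank at most one or order two. Then $x+d(x)\in\operatorname{int}\Omega$ for every interior $x$ with $g(x)\neq0$. Every run either stops at a minimizer or satisfies $h(x^k)\to\min_\Omega h$.*

(b) *Suppose that some block has order at least three and rank at least two. Then there is a nonempty open set of pairs $(x^*,x^0)\in\operatorname{int}\Omega\times\operatorname{int}\Omega$ such that, for $b=Ax^*$, every interior sequence from $x^0$ jams.*

(c) *Suppose that some block has rank at least two. Then every interior sequence from $x^0$ jams for a nonempty open set of pairs $(b,x^0)\in\mathbb R^m\times\operatorname{int}\Omega$.*

*Parts* (b) *and* (c) *remain true if $\nu$ is any continuous function of $H(x)$ that is positive when $g(x)\ne0$.*

**Proof.** (a) Since $|g_i|\le\nu$, the point $y=x-\Lambda^{-1}g$ belongs to $\Omega$. Equation (2.2) splits over the blocks, so we restrict all vectors and matrices to one block.

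On a zero block, $d=0$. On a block $vv^{\rm T}\ne0$, the gradient is a multiple of $v$, because $g\in\operatorname{range}B$. Hence

$$d=\frac{y-x}{1+v^{\rm T}\Lambda^{-1}v}.$$

In the remaining case the block is nonsingular of order two, and $g=B(x-x^*)$ for some $x^*\in\Omega$. The adjugate is linear on $2\times2$ matrices, so

$$d=\frac{(\det B)(x^*-x)+(\det\Lambda)(y-x)}{\det(B+\Lambda)},\qquad \det(B+\Lambda)>\det B+\det\Lambda .$$

In each case $x+d$ is a convex combination of points of the box in which $x$ has positive weight. It is therefore interior.

For $0\le t\le1$, the inequality $d^{\rm T}Bd\le-g^{\rm T}d$ gives

$$h(x+td)\le h(x)+\tfrac t2\,g^{\rm T}d.\tag{3.1}$$

Thus $t_k=\bar t_k\ge\theta$, and (2.4) yields $h(x^{k+1})\le h(x^k)-c\pi(x^k)^2$. Every accumulation point is stationary, and hence a minimizer by convexity.

(b) Denote the rows of $B$ by $B_i$. The given block is connected and has rank at least two, so it contains adjacent indices $i,j$ with $B_i,B_j$ linearly independent. We claim that, after possibly interchanging $i$ and $j$, there is $z$ with

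$$z_i=0,\qquad (Bz)_i=0,\qquad (Bz)_j\ne0.\tag{3.2}$$

Otherwise $B_j\in\operatorname{span}(B_i,e_i^{\rm T})$ and $B_i\in\operatorname{span}(B_j,e_j^{\rm T})$. Independence then gives $\operatorname{span}(B_i,B_j)=\operatorname{span}(e_i^{\rm T},e_j^{\rm T})$. This makes $\{i,j\}$ a connected component, a contradiction. Scale $z$ so that $|z_p|<(u_p-l_p)/3$ for all $p$.

For $g=Bz$, Cramer's rule gives $d_i=N/\det(B+\Lambda)$. Here $N$ is a polynomial in the $\Lambda_p$ with $p\ne i$, and does not involve $\Lambda_i$. The coefficient of $\prod_{p\ne i,j}\Lambda_p$ in $N$ is

$$B_{ij}(Bz)_j-B_{jj}(Bz)_i\ne0.$$

Let $\nu>0$ be the parameter belonging to the residual $Az$. Since $N$ is not the zero polynomial, there are numbers

$$w_p\in\left(\tfrac13(u_p-l_p),\tfrac23(u_p-l_p)\right),\qquad p\ne i,$$

such that $N\ne0$ at $\Lambda_p=\nu/w_p$.

Suppose first that $N<0$. The functionals $z_i$ and $(Bz)_i$ are independent because $B_{ij}\ne0$. Keeping the $w_p$ fixed, we can therefore perturb $z$ so that the preceding strict inequalities persist and

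$$z_i<0,\qquad (Bz)_i<0,\qquad (Bz)_p\ne0\ \text{ whenever }B_p\ne0.$$

Put $\bar x_i=l_i$. For $p\ne i$, put $\bar x_p=l_p+w_p$ if $(Bz)_p\ge0$, and $\bar x_p=u_p-w_p$ otherwise. Then $x^*=\bar x-z$ is interior.

For $b=Ax^*$, the weights (2.1) at $\bar x$ are the chosen $w_p$ and $w_i=u_i-l_i$. Hence $d_i(\bar x)<0$ and $\pi(\bar x)>0$. The cases in (2.1) do not change under small perturbations of $x$ and $b$, so $d$ and $\pi$ are jointly continuous there. Lemma 3.1 applies uniformly for all nearby $x^*$.

If $N>0$, make $z_i$ and $(Bz)_i$ positive instead, and take $\bar x_i=u_i$.

(c) Adjacent independent rows give $z$ with $(Bz)_i=0\ne(Bz)_j$. Repeat the construction without the conditions on $z_i$, which served only to place $x^*$ in $\Omega$. □

Assumption (A2) does not prevent jamming. The next example is modelled on that of [14].

**Proposition 3.3.** *Let $0<a\le\frac14$ and*

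$$H(x)=\left(x_1-x_2^2-a^2,\ 2x_2+\tfrac12\right)^{\rm T},\qquad \Omega=[0,1]\times[-\tfrac12,\tfrac12].\tag{3.3}$$

*Then* (A1) *and* (A2) *hold, $\det H'\equiv2$, and the only stationary point is an interior zero. If $a=1/(4\eta)$, every interior sequence starting sufficiently near $(0,a)$ jams.*

**Proof.** We have $g_1=x_1-x_2^2-a^2$ and $g_2=-2x_2g_1+4x_2+1$. For $i=1,2$, substitution shows that $g_i<0$ on the facet $x_i=l_i$ and $g_i>0$ on the facet $x_i=u_i$. This proves (A2) and excludes stationary boundary points. Since $H'$ is nonsingular, the only stationary point is the zero $(\frac1{16}+a^2,-\frac14)$.

By Cramer's rule,

$$\det(B+\Lambda)\,d_1=-2x_2(4x_2+1)-(4+\Lambda_2)g_1.\tag{3.4}$$

At $(0,a)$ we have $g_1<0<g_2$, and the right-hand side equals $-2a(1-a\Lambda_2)$. Moreover, $\|g\|\le1+5a$ and $w_2=a+\frac12$ there, so $\Lambda_2\le3\eta$. For $a=1/(4\eta)$ this gives $d_1<0$, and Lemma 3.1 applies. □

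The example satisfies all hypotheses of Theorems 3.3 and 3.4 of [15] and violates their conclusions. The argument following (3.11) in that paper assumes that the step is limited by a bound toward which $-g_i$ points. Here it is limited by the opposite bound.

We next determine which scalings remove the defect. The following lemma uses the argument of Grippo, Lampariello and Lucidi [8].

**Lemma 3.4.** *Let $d^k$ solve* (2.2) *with bounded positive diagonal matrices $W_k$. Suppose that Steps* 2–4 *are performed along directions $\tilde d^k$ satisfying*

$$\|\tilde d^k\|\le\|d^k\|,\qquad (g^k)^{\rm T}\tilde d^k\le(g^k)^{\rm T}d^k.$$

*If $\inf_k\|g^k\|>0$ and $\inf_k\Gamma_k>0$, then $d^k\to0$ and $W_k^{1/2}g^k\to0$.*

**Proof.** By (2.3), (2.4) and $t_k\le1$,

$$h(x^{k+1})\le R_k-ct_k\|d^k\|^2\le R_k-c\|x^{k+1}-x^k\|^2.\tag{3.5}$$

Thus $R_k$ decreases to a limit $R$. If $h(x^{k+1})\to R$ along a subsequence, then (3.5) and uniform continuity give $h(x^k)\to R$ along it. Start from the indices attaining the maxima $R_k$ and apply this observation $M$ times. It follows that $h(x^k)\to R$ along the whole sequence. Hence $t_k\|d^k\|^2\to0$.

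Suppose that $\|d^k\|\ge\delta>0$ along a subsequence. There $(g^k)^{\rm T}\tilde d^k\le-c\delta^2$ and $\tilde d^k$ is bounded. By uniform continuity of $g$, all feasible step sizes below a fixed threshold pass (2.3). Since $\bar t_k$ is bounded away from zero, so is $t_k$, a contradiction. Thus $d^k\to0$, and (2.4) gives the last assertion. □

Let $\psi:(0,1)\to(0,\infty)$ be continuous and bounded. The *$\psi$-method* is the algorithm with the weights in (2.2) replaced by

$$w_i^\psi=(u_i-l_i)\,\psi\!\left(\frac{w_i}{u_i-l_i}\right).$$

The Coleman–Li scaling is $\psi(t)=t$, while $\psi(t)=\min\{t,1-t\}^2$ is a scaling of Dikin's type. The measure $\pi$ keeps its original meaning.

**Theorem 3.5.** *Fix the parameters of the algorithm. The following are equivalent.*

(i) *For every bounded box and every $H$ satisfying* (A1) *and* (A2), *every infinite run of the $\psi$-method satisfies $\liminf_k\pi(x^k)=0$.*

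(ii) *There is $C$ such that $\psi(t)\le Ct(1-t)$ on $(0,1)$.*

**Proof.** Assume (ii), and suppose that $\liminf\pi(x^k)>0$. Then $\inf\|g^k\|>0$, and (2.5) gives

$$|d_i^k|\le C\min\{x_i^k-l_i,\,u_i-x_i^k\}.$$

Hence $\inf\Gamma_k>0$, and Lemma 3.4 applies.

Let $\bar x$ be an accumulation point, and choose $i$ with $w_i(\bar x)g_i(\bar x)^2>0$. Since $w^\psi_i(x^k)(g_i^k)^2\to0$, the component $\bar x_i$ is at a bound. By symmetry, let $\bar x_i=l_i$, so that $g_i(\bar x)<0$.

The facet $x_i=l_i$ is compact and connected. Assumption (A2) therefore gives $g_i\le-c$ on a strip $\{x\in\Omega\mid x_i\le l_i+\delta\}$. For large $k$ we have $\|d^k\|\le\delta/2$, and (2.5) shows that $d_i^k>0$ whenever $x^k$ is in the strip. Thus

$$x_i^{k+1}-l_i\ge\min\{x_i^k-l_i,\ \delta/2\}$$

for all large $k$. This contradicts $\bar x_i=l_i$.

Now suppose that (ii) fails. Then $\liminf_{s\downarrow0}s/\varphi(s)=0$ for $\varphi(s)=\psi(1-s)$ or for $\varphi(s)=\psi(s)$.

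- In the first case, use (3.3) and $\bar x=(0,a)$. At this point $\Lambda_2\to\eta/\psi(\frac12)$ as $a\to0$, so we may fix $a$ with $a\Lambda_2<1$.
- In the second case, use $H(x)=x+(1,1)^{\rm T}$ on the same box, and $\bar x=0$.

Both problems satisfy (A1) and (A2). Take a small closed ball $U$ around $\bar x$ that meets no other facet and on which $\pi\ge c$. On $U\cap\operatorname{int}\Omega$,

$$d_1\le-c\varphi(x_1),\qquad \|d\|\le C,\qquad g^{\rm T}d\le-c.$$

The first inequality follows from (3.4) and $\det(B+\Lambda)\le C/\varphi(x_1)$ in the first case, and from $d_1=-g_1/(1+\Lambda_1)$ in the second. The others follow from (2.4). In particular, all sufficiently small feasible step sizes pass (2.3), uniformly on $U$.

Choose $s_k>0$ with $s_{k+1}\le(1-\theta)s_k$ and with $s_0+\sum_ks_k/\varphi(s_k)$ sufficiently small. Start at $x^0=\bar x+s_0e_1$ and take

$$\bar t_k=\frac{s_k-s_{k+1}}{|d_1^k|}\le\frac{s_k}{c\varphi(s_k)}.$$

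Inductively, the iterates remain in $U\cap\operatorname{int}\Omega$, the trial steps are at most one and are accepted, and $x_1^k=s_k$. The steps are allowed by Step 2, since $\bar t_k\ge\theta s_k/|d^k_1|\ge\theta\Gamma_k$. This run jams. □

The last construction uses the freedom in Step 2. For the Coleman–Li scaling no such freedom is needed, by Proposition 3.3.

One can also keep that scaling and modify the direction, in the spirit of the projections in [3,9].

**Corollary 3.6.** *Use the weights* (2.1). *Set $\tilde d_i=d_i$ if $g_id_i<0$. Otherwise let $\tilde d_i$ be the projection of $d_i$ onto $[\frac12(l_i-x_i),\frac12(u_i-x_i)]$. If Steps* 2–4 *are performed along $\tilde d$, then every infinite run satisfies $\liminf\pi(x^k)=0$ under* (A1) *alone.*

**Proof.** Otherwise $\inf\|g^k\|>0$. Only components with $g_id_i\ge0$ are shortened, so $g^{\rm T}\tilde d\le g^{\rm T}d$ and $\|\tilde d\|\le\|d\|$. If $g_id_i<0$, then $w_i$ is the distance to the bound being approached, and $|d_i|\le Cw_i$ by (2.5). Hence $\inf\Gamma_k>0$. Lemma 3.4 gives $\pi(x^k)\to0$, a contradiction. □

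## 4. The local convergence

We return to the direction (2.1)–(2.2). The open sets in Theorem 3.2 could conceivably be too small to matter. We show that in the following model jamming is the typical local behavior.

**Assumption (A3).** The numbers $\kappa\in(0,\frac12]$ and $\eta\ge1$ are fixed, and $(1+\kappa)n\le m\le n/\kappa$. The point $x^*\in\Omega$ has at least $\kappa n$ components at a bound. The $m\times n$ matrix $A$ has independent $N(0,1/m)$ entries. The vector $\xi$ is independent of $A$ and uniformly distributed on the feasible directions at $x^*$ that lie in $[-1,1]^n$.

In this section $c,C$ depend only on $\kappa$ and $\eta$. "With high probability" means with probability tending to one as $n\to\infty$.

Let $\mathcal A$ be the active index set. By reflecting coordinates, we may assume that all active bounds are lower bounds. This changes only the convention at $g_j=0$ in (2.1), which we shall not use. Thus $\xi_j$ is uniform on $[0,1]$ for $j\in\mathcal A$, and on $[-1,1]$ otherwise. Put

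$$B=A^{\rm T}A,\qquad q=B\xi,\qquad G=\{j\in\mathcal A\mid q_j>0\},\qquad F=\{1,\dots,n\}\setminus G,$$

$$T=\{j\in\mathcal A\mid \xi_j\le n^{-0.9},\ -2\le q_j\le-1\}\subset F.$$

With probability at least $1-2e^{-mt^2/2}$, all singular values of $A$ lie within $\sqrt{n/m}+t$ of one [7, Theorem II.13]. Also $\|\xi\|^2/n\to\frac13$ in probability. Hence, with high probability,

$$cI\preceq B\preceq CI,\qquad \tfrac12\sqrt n\le\|\xi\|\le\sqrt n.\tag{4.1}$$

The next lemma uses Gaussian conditioning, a device familiar from the analysis of message passing [1].

**Lemma 4.1.** *Under* (A3), *the following hold with high probability.*

(a) *$\|q\|_\infty\le C\sqrt{\log n}$ and $|T|\ge n^{0.09}$.*

(b) *At most $n^{0.41}$ indices satisfy $|q_j|\le n^{-0.6}$.*

(c) *If $J$ is $F$, $G$ or $F\setminus\{i\}$ with $i\in T$, then $|J|\ge cn$ and*
$$\|a\xi_J+bq_J\|\ge c\sqrt n\,(|a|+|b|)\qquad\text{for all }a,b\in\mathbb R.$$

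*Moreover, conditionally on $(\xi,q)$, the matrix $B$ is distributed as*

$$\frac{qq^{\rm T}}{\xi^{\rm T}q}+PZ^{\rm T}ZP,\qquad P=P_{\xi^\perp},\tag{4.2}$$

*where $Z$ is an $(m-1)\times n$ matrix with independent $N(0,1/m)$ entries.*

**Proof.** Given $\xi$, the vector $y=A\xi$ is independent of $AP$. Given $y$ as well, the matrices $y^{\rm T}AP$ and $P_{y^\perp}AP$ are independent. The identity

$$B=\frac{qq^{\rm T}}{\|y\|^2}+(P_{y^\perp}AP)^{\rm T}(P_{y^\perp}AP),\qquad\|y\|^2=\xi^{\rm T}q,$$

therefore gives (4.2). We may also write

$$q=\frac{\|y\|^2}{\|\xi\|^2}\xi+\tau P\zeta=\chi\xi+\tau\zeta,\qquad \tau=\frac{\|y\|}{\sqrt m},$$

where $\zeta$ is standard normal and independent of $(\xi,y)$. In probability, $\chi\to1$ and $\tau-\tau_n\to0$, where $\tau_n^2=n/(3m)\in[\kappa/3,1/3]$.

The bound on $\|q\|_\infty$ follows. The number of $j\in\mathcal A$ with $\xi_j\le n^{-0.9}$ and $\tau_n\zeta_j\in[-1.8,-1.2]$ is binomial with mean at least $cn^{0.1}$. This proves (a).

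With high probability, the conditional variance of every $q_j$ given $(\xi,y)$ is at least $c$. The conditional mean of the count in (b) is then at most $Cn^{0.4}$, and Markov's inequality proves (b).

Finally, consider the four points $(\frac12,\pm1)$ and $(\frac12,\pm2)$. By the law of large numbers, each is within $0.01$ of $(\xi_j,q_j)$ for at least $cn$ indices $j\in\mathcal A$. For either sign,

$$\max\{|a/2\pm b|,\ |a/2\pm2b|\}\ge(|a|+|b|)/8.$$

This proves (c). □

Near the zero, the scaling almost freezes the variables in $G$ and leaves those in $F$ almost undamped. This suggests the reference step $\bar d$ defined by

$$\bar d_F=-B_{FF}^{-1}q_F,\qquad \bar d_G=0,\qquad \bar r=q+B\bar d.$$

Note that $\bar r_F=0$. For $i\in T$, define $v=v(i)$ by $v_F=B_{FF}^{-1}e_i$ and $v_G=0$.

**Lemma 4.2.** *Under* (A3), *with high probability there is $i\in T$ such that $\bar d_i\le-c\sqrt{\log n}$ and*

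$$\|\bar d\|_\infty+\|\bar r\|_\infty\le C\sqrt{\log n},\qquad \max_{j\ne i}\big(|v_j|+|(Bv)_j|\big)\le C\sqrt{\frac{\log n}{n}}.\tag{4.3}$$

**Proof.** Condition on $(\xi,q)$ satisfying Lemma 4.1(a)–(c). For $J$ as in (c), let $E_J=\operatorname{span}(\xi_J,q_J)$, and let $N_J$ be its orthogonal complement in $\mathbb R^J$. By (c),

$$|y_j|\le C(1+|q_j|)\|y\|/\sqrt n\qquad\text{for }y\in E_J.\tag{4.4}$$

Let $O$ be orthogonal and equal to the identity on $N_J^\perp$. It fixes $\xi$ and $q$, so $B\mapsto OBO^{\rm T}$ preserves the law (4.2). For each of the pairs

$$(z,J)=(\bar d_F,F),\quad(\bar r_G,G),\quad(v_{F\setminus\{i\}},F\setminus\{i\}),\quad((Bv)_G,G),$$

this substitution replaces $z$ by $Oz$. Hence $P_{N_J}z$, when nonzero, has a uniformly distributed direction in $N_J$.

A given coordinate of such a unit vector exceeds $C\sqrt{\log n/n}$ in modulus with probability at most $n^{-3}$. A union bound and (4.4) give $\|z\|_\infty\le C\|z\|\sqrt{\log n/n}$ for all these vectors and all $i\in T$, with high probability. On the event (4.1) we have $\|\bar d\|,\|\bar r\|\le C\sqrt n$ and $\|v\|,\|Bv\|\le C$. This proves (4.3) for all $i\in T$.

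Write $E=E_F$ and $N=N_F$. We claim that, with high probability,

$$\|P_NBy\|\ge c\|y\|\qquad\text{for all }y\in E.\tag{4.5}$$

Since $P_Nq=0$ and $PP_N=P_N$, formula (4.2) gives $P_NBy=(ZP_N)^{\rm T}ZPy$. The vector $y$ is supported on $F$, so

$$\|Py\|\ge\|y\|\,\|\xi_G\|/\|\xi\|\ge c\|y\|.$$

The plane $PE$ is orthogonal to $N$. The restrictions of $Z$ to these two subspaces are therefore independent. By the law of large numbers, $Z$ is nearly isometric on $PE$. Given this restriction, $(ZP_N)^{\rm T}$ acts on the image plane as a $(\dim N)\times2$ matrix with independent $N(0,1/m)$ entries. Its two singular values are $\sqrt{\dim N/m}+o(1)\ge c$ with high probability. This proves (4.5).

Now $(B\bar d)_F=-q_F$, so $P_NB\bar d=0$. By (4.1) and (4.5), $\|P_E\bar d\|\le C\|P_N\bar d\|$. Since $\|\bar d\|\ge c\|q_F\|\ge c\sqrt n$, we obtain

$$\|P_N\bar d\|\ge c\sqrt n.$$

Represent the direction of $P_N\bar d$ as $P_N\gamma/\|P_N\gamma\|$, with $\gamma$ standard normal in $\mathbb R^F$. With high probability,

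$$\|P_N\gamma\|\le2\sqrt n,\qquad \|P_E\gamma\|_\infty\le1,\qquad \min_{j\in T}\gamma_j\le-c\sqrt{\log n}.$$

The second bound follows from (4.4), and the third from $|T|\ge n^{0.09}$. Thus $(P_N\bar d)_i\le-c\sqrt{\log n}$ for some $i\in T$. Since $|q_i|\le2$, inequality (4.4) gives $|(P_E\bar d)_i|\le C$. The lemma follows. □

The weights (2.1) jump whenever a gradient component changes sign. It remains to show that these jumps cannot release the variable found in Lemma 4.2.

**Theorem 4.3.** *Under* (A3), *the pair $(A,\xi)$ has the following property with high probability. For every $C^1$ map $H$ with $H(x^*)=0$ and $H'(x^*)=A$, there is $\rho_0>0$ such that, for $0<\rho\le\rho_0$, every interior sequence from $x^0=x^*+\rho\xi$ jams. Moreover,*

$$\sum_{k\ge0}\|x^{k+1}-x^k\|\le2n^{-0.9}\|x^0-x^*\|,\qquad \inf_k\|H(x^k)\|\ge(1-Cn^{-0.9})\|H(x^0)\|.\tag{4.6}$$

*For affine $H$ one may take $\rho_0=\Delta/(n+2)$, where $\Delta$ is the least distance from $x^*$ to an inactive bound.*

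**Proof.** Assume (4.1) and the conclusions of Lemmas 4.1 and 4.2, and let $n$ be large. The rest of the proof is deterministic.

Replace $H$ by $x\mapsto H(x^*+\rho x)/\rho$, and transform the box accordingly. This divides $g,w,\nu$ and $d$ by $\rho$, so it preserves interior sequences. The starting point becomes $\xi$. If $\rho\le\Delta/(n+2)$, all inactive bounds have modulus at least $n+2$. After decreasing $\rho_0$, which is unnecessary for affine $H$, we have

$$\|H(x)-Ax\|+\|g(x)-Bx\|+\|H'(x)^{\rm T}H'(x)-B\|\le1/n\quad\text{for }\|x-\xi\|\le1.\tag{4.7}$$

Fix an interior point $x$ with $\|x-\xi\|\le n^{-0.4}$. Put $d=d(x)$, $r=-\Lambda d$ and $f=d-\bar d$. By (2.2), (4.1) and (4.7),

$$\|g-q\|\le Cn^{-0.4},\qquad c\sqrt n\le\nu\le C\sqrt n,\qquad \|d\|+\|r\|\le C\sqrt n,$$

and

$$r-\bar r=Bf+\varepsilon,\qquad \|\varepsilon\|\le Cn^{-0.4}.\tag{4.8}$$

Let $S=\{j\mid g_jq_j\le0\}$. On $S$ we have $|q_j|\le|g_j-q_j|$. Hence $i\notin S$, and Lemma 4.1(b) gives

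$$|S|\le n^{0.41}+n^{1.2}\|g-q\|^2\le2n^{0.41}.$$

For $j\in G\setminus S$ we have $w_j=x_j\le2$, so $|d_j|\le C|r_j|/\sqrt n$. For $j\in F\setminus S$ we have $w_j\ge n$, so $|r_j|\le C|d_j|/\sqrt n$. Therefore

$$\|d_{G\setminus S}\|+\|r_{F\setminus S}\|\le C.\tag{4.9}$$

We first bound $\|f\|$. Since $d^{\rm T}r\le0$ and $\bar d^{\rm T}\bar r=0$, equation (4.8) gives

$$c\|f\|^2\le f^{\rm T}Bf\le|d_G^{\rm T}\bar r_G|+|\bar d_F^{\rm T}r_F|+\|f\|\|\varepsilon\|.$$

Here $d_G=f_G$, and $\|r_F\|\le C\|f\|+1$ by (4.8). By (4.3), $\|\bar d_S\|+\|\bar r_S\|\le n^{1/4}$. Split each inner product into indices inside and outside $S$, and use (4.9). This yields

$$\|f\|^2\le C\sqrt n+Cn^{1/4}(\|f\|+1),$$

and consequently

$$\|d_G\|+\|r_F\|\le Cn^{1/4}.\tag{4.10}$$

We next bound the single component $f_i$. Multiply (4.8) by $v^{\rm T}$ and use $(Bv)_F=e_i$ to obtain

$$f_i=v_F^{\rm T}r_F-(Bv)_G^{\rm T}d_G-v^{\rm T}\varepsilon .$$

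By (4.8) and (4.9), the last term and the indices outside $S$ contribute at most $C$ in modulus. By (4.3) and (4.10), the indices in $S$ contribute at most

$$Cn^{1/4}\sqrt{|S|\log n/n}\le Cn^{-0.045}\sqrt{\log n}.$$

Thus $d_i\le-c\sqrt{\log n}+C$. For large $n$ it follows that $\|d\|\le-\sqrt n\,d_i$ at all interior points of the ball.

Apply Lemma 3.1 with $K=\sqrt n$ and $s=\xi_i\le n^{-0.9}$. Every interior sequence has length at most $n^{-0.4}$. At its limit, $g_i\le-\frac12$ and the $i$th variable is below its upper bound, so the limit is not stationary. Finally, (4.1) and (4.7) give (4.6). □

In Theorem 4.3 the zero is isolated, and a local error bound holds with a constant independent of the dimension. For $C^2$ maps, the only hypothesis of the local theory of [15] that fails is nondegeneracy at the zero. Without it, the method can lose convergence altogether, and no choice of step sizes restores it. The theorem makes no claim about distant starting points, or about methods that project, reflect or require a Cauchy decrease.
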